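# The Worst-Case Number of Adaptive Finite Element Steps for Distributed Control Problems with Small Control Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $\log^3(e/\alpha)$, how many adaptive finite element steps may be needed for the control constrained Poisson problem with control cost $0<\alpha\le1$. The method uses P1 states and co-states, elementwise constant controls, a residual-type estimator and newest vertex bisection. We take the worst case over polygons of area at most one, shape-regular initial meshes, data, and all markings that satisfy the bulk criteria. For small $\varepsilon$, the number of steps after which the error stays below $\varepsilon$ times the sum of the initial error and oscillation is then of order $|\log\varepsilon|+\alpha^{-1}|\log\varepsilon|^{1/2}$. The upper bound requires neither non-degeneracy nor a fine initial mesh. The lower bound is attained on thin rectangles, and the exponent of $\alpha$ is also optimal on the unit square. With greedy marking and constant data, the method can still stall on a thin rectangle for a number of steps of order $\alpha^{-1/2}$.

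**Mathematics Subject Classification (2020).** Primary 65N30; Secondary 65N50, 49M25.

**Keywords.** Distributed optimal control, control constraints, adaptive finite elements, error reduction, lower bounds.

## 1. Introduction

We study how a small control cost delays the convergence of adaptive finite element methods. Let $\Omega\subset\mathbb R^2$ be a Lipschitz polygon with $|\Omega|\le1$, and let $f,y^d\in L^2(\Omega)$, $\psi\in H^1(\Omega)$ and $0<\alpha\le1$. Writing $\|\cdot\|$ for the $L^2$ norm, we consider the problem

$$\text{minimize }\ \tfrac12\|y-y^d\|^2+\tfrac\alpha2\|u\|^2\quad\text{over }(y,u)\in H_0^1(\Omega)\times L^2(\Omega),\tag{1.1a}$$
$$\text{subject to }\ -\Delta y=f+u,\qquad u\le\psi .\tag{1.1b}$$

Let $S$ be the inverse of the Dirichlet Laplacian $-\Delta$. The solution, the co-state $p$ and the co-control $\sigma$ are characterized by

$$y=S(f+u),\quad p=S(y^d-y),\quad u=\min(\psi,p/\alpha),\quad \sigma=p-\alpha u.\tag{1.2}$$

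We approximate them by the loop SOLVE → ESTIMATE → MARK → REFINE and denote the error after $\ell$ steps by $e_\ell$.

Gaevskaya, Hoppe, Iliash and Kieweg [6] gave the first convergence analysis of this loop. Assuming geometric decay of the data oscillations and of a mesh-weighted norm of $\nabla p$, they obtained $\sum e_\ell^2<\infty$. Under strict complementarity and non-degeneracy they also obtained asymptotic error reduction. Plain convergence was later proved in great generality in [11]. Contraction and optimal rates were established by Becker and Mao [1] and, for variational discretization and a sufficiently fine initial mesh, by Gong and Yan [10]. For linear problems, linear convergence follows from compactness [2] or uniform inf-sup stability [5, 7]. The dependence on $\alpha$ of error bounds on a single mesh is studied in [8, 9].

On the negative side, [14] shows that a refinement step may leave the error unchanged, and [3, 7] contain abstract counterexamples concerning rates and quasi-orthogonality. We know of no earlier lower bound on the number of adaptive steps in terms of $\alpha$.

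Let $N(\alpha,\varepsilon)$ be the worst-case number of steps needed for relative accuracy $\varepsilon$, as defined in Section 3, and put $\Lambda:=\log(e/\alpha)$. For $\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ independent of $\alpha$, we prove

$$|\log\varepsilon|+\alpha^{-1}|\log\varepsilon|^{1/2}\ \lesssim\ N(\alpha,\varepsilon)\ \lesssim\ |\log\varepsilon|+\Lambda^3\alpha^{-1}|\log\varepsilon|^{1/2}.\tag{1.3}$$

Up to powers of $\Lambda$, the bulk criteria therefore guarantee no substantial progress during the first $\alpha^{-1}$ steps. They then guarantee Gaussian decay $\exp(-c\alpha^2\ell^2)$, and a linear rate independent of $\alpha$ only after $\alpha^{-2}$ steps. The domains, meshes and data in the lower bound depend on $\alpha$ and $\varepsilon$. In the examples responsible for the delay, the oscillations vanish and the constraint is inactive, so strict complementarity does not help.

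The reason for the delay is the following. A triangle of size $h$ on which $p$ is affine may enter the estimator only through the distance of $p$ from its mean. Bisecting it changes the control and creates a state residual that is $h/\alpha$ times larger. One such residual can conceal about $h^2/\alpha^2$ further triangles, which may then be discovered one at a time.

Sections 2 and 3 describe the discretization and the loop. Section 4 provides estimates that are explicit in $\alpha$, and Section 5 proves the upper bound in (1.3). Section 6 proves the lower bound and shows that on the unit square the error can stall for $\alpha^{-\vartheta}$ steps, for every $\vartheta<1$ and small $\alpha$. These examples satisfy the bulk criteria but are not greedy. Section 7 gives an example with greedy marking that stalls for $c\alpha^{-1/2}$ steps.

## 2. Finite element discretization

Let $\mathcal T_\ell$, $\ell\ge0$, be nested conforming triangulations with sets $\mathcal E_\ell$ of interior edges. We write $h_T,h_E$ for diameters and define $d_\ell|_T:=|T|^{1/2}$. Further, $a(v,w):=(\nabla v,\nabla w)$ and $|v|_1:=\|\nabla v\|$. A set as a subscript restricts a norm to that set.

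Let $V_\ell\subset H_0^1(\Omega)$ be the P1 space, $P_\ell$ the $a$-orthogonal projection onto it, and $S_\ell:=P_\ell S$. The operator $S_\ell$ is self-adjoint in $L^2(\Omega)$. Let $M_\ell$ be the $L^2$ projection onto the elementwise constants. The discrete optimality system of [6] is

$$y_\ell=S_\ell(f+u_\ell),\quad p_\ell=S_\ell(y^d-y_\ell),\quad u_\ell=\min(M_\ell\psi,M_\ell p_\ell/\alpha),\quad \sigma_\ell=M_\ell p_\ell-\alpha u_\ell .\tag{2.1}$$

With $P_\infty=M_\infty=I$, the index $\ell=\infty$ gives (1.2). The error is

$$e_\ell^2:=|y-y_\ell|_1^2+|p-p_\ell|_1^2+\|u-u_\ell\|^2+\|\sigma-\sigma_\ell\|^2 .\tag{2.2}$$

By [13], the Dirichlet eigenvalues of $\Omega$ satisfy

$$\lambda_i\ge2\pi i/|\Omega|\ge i .\tag{2.3}$$

In particular, $\|v\|\le|v|_1$ for $v\in H_0^1(\Omega)$, and $|S_\ell g|_1\le\|g\|$.

## 3. The adaptive loop

The step SOLVE computes the solution of (2.1). For $g\in L^2(\Omega)$ put

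$$\zeta_{\ell,T}(g):=h_T\|g\|_T,\qquad \zeta_{\ell,E}(g):=h_E^{1/2}\|\nu_E\cdot[\nabla S_\ell g]\|_E ,$$

where $\nu_E$ is a unit normal and the brackets denote the jump across $E$. The step ESTIMATE computes

$$\eta_{\ell,T}^2:=\zeta_{\ell,T}^2(f+u_\ell)+\zeta_{\ell,T}^2(y^d-y_\ell)+\|p_\ell-M_\ell p_\ell\|_T^2+h_T^2|\psi|_{1,T}^2,\tag{3.1a}$$
$$\eta_{\ell,E}^2:=\zeta_{\ell,E}^2(f+u_\ell)+\zeta_{\ell,E}^2(y^d-y_\ell).\tag{3.1b}$$

These are the indicators of [6], with the oscillation of $\psi$ included. We write $\zeta_\ell^2(g)$ and $\eta_\ell^2$ for the sums of squares over all triangles and interior edges, and set

$$\operatorname{osc}_0^2:=\sum_{T\in\mathcal T_0}h_T^2\big(\|f-M_0f\|_T^2+\|y^d-M_0y^d\|_T^2+|\psi|_{1,T}^2\big).$$

Given $\Theta_1,\Theta_2\in(0,1)$, the step MARK chooses any edges and triangles that satisfy the bulk criteria

$$\sum_{E\text{ marked}}\eta_{\ell,E}^2\ge\Theta_1\sum_{E\in\mathcal E_\ell}\eta_{\ell,E}^2,\qquad \sum_{T\text{ marked}}\eta_{\ell,T}^2\ge\Theta_2\sum_{T\in\mathcal T_\ell}\eta_{\ell,T}^2 .\tag{3.2}$$

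The marking is *greedy* if each list of indicators is sorted decreasingly and the shortest admissible initial segment is taken.

The step REFINE uses newest vertex bisection. It selects the marked edges and the refinement edges of the marked triangles. It then repeatedly selects the refinement edge of every triangle that has a selected edge, and finally bisects each selected edge once. All proofs also cover the variant with the interior node property, in which all edges of a marked triangle are selected and that triangle is split into six.

We call a sequence produced in this way a *run*. Unlike [6], we do not assume that the oscillations or $\|d_\ell\nabla p\|$ decay at a prescribed rate.

Fix a positive lower bound, at most $\pi/4$, for the angles of $\mathcal T_0$. Unless stated otherwise, constants, including those in $\lesssim$ and $\approx$, depend only on this bound and on $\Theta_1,\Theta_2$. We define $N(\alpha,\varepsilon)$ as the least $n$ such that

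$$e_\ell\le\varepsilon\,(e_0+\operatorname{osc}_0)\quad\text{for all }\ell\ge n\tag{3.3}$$

holds for all admissible $\Omega,\mathcal T_0,f,y^d,\psi$ and all runs.

## 4. Reliability and discrete local efficiency

We use the classical bounds for the Poisson problem [15]. For every elementwise affine $\bar g$,

$$|(S-S_\ell)g|_1\lesssim\zeta_\ell(g)\lesssim|(S-S_\ell)g|_1+\|d_\ell(g-\bar g)\|.\tag{4.1}$$

The first lemma is the usual monotonicity argument (cf. [10, 12]), with the powers of $\alpha$ recorded.

**Lemma 4.1.** *For $k<j\le\infty$,*

$$\begin{aligned}\alpha^2\|u_j-u_k\|^2+\alpha\|y_j-y_k\|^2\lesssim{}&\|(M_j-M_k)p_k\|^2+\|(M_j-M_k)\psi\|^2\\&+\|(S_j-S_k)(y^d-y_k)\|^2+\alpha\|(S_j-S_k)(f+u_k)\|^2 .\end{aligned}\tag{4.2}$$

*Moreover,*

$$\alpha^2\|u_j-u_k\|^2+\alpha\|y_j-y_k\|^2+\alpha|p_j-p_k|_1^2\lesssim\eta_k^2,\tag{4.3}$$
$$e_k\lesssim\alpha^{-1}\eta_k,\qquad \eta_0\lesssim e_0+\operatorname{osc}_0 .\tag{4.4}$$

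*Proof.* Put $\tilde u:=\min(M_j\psi,M_kp_k/\alpha)$ and $w:=u_j-\tilde u$. Then $\|\tilde u-u_k\|\le\|(M_j-M_k)\psi\|$. Since $t\mapsto\min(M_j\psi,t)$ is nondecreasing and 1-Lipschitz, and $M_jw=w$,

$$\alpha\|w\|^2\le(w,p_j-p_k)+(w,(M_j-M_k)p_k).$$

We insert

$$p_j-p_k=(S_j-S_k)(y^d-y_k)-S_j(y_j-y_k)\tag{4.5}$$

and $y_j-y_k=S_jw+\rho$, where $\rho:=S_j(\tilde u-u_k)+(S_j-S_k)(f+u_k)$. Young's inequality gives

$$\alpha\|w\|^2+\|S_jw\|^2\le\alpha^{-1}\big(\|(M_j-M_k)p_k\|+\|(S_j-S_k)(y^d-y_k)\|\big)^2+\|\rho\|^2,$$

which proves (4.2). Nestedness, (4.1), (4.5) and the elementwise Poincaré inequality yield (4.3). Both parts of (4.4) follow from (4.1), (4.3), (4.5) and the identities

$$y-y_k=S(u-u_k)+(S-S_k)(f+u_k),\qquad p-M_kp_k=\alpha(u-u_k)+\sigma-\sigma_k.\qquad\square$$

Following [4], we use the total energy $G_j(g):=|(S-S_j)g|_1^2+\|d_jg\|^2\approx\zeta_j^2(g)$. Put

$$D_j(g):=G_j(g)-G_{j+1}(g)=|(S_{j+1}-S_j)g|_1^2+\int_\Omega(d_j^2-d_{j+1}^2)g^2,$$
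$$D_j'(v):=\int_\Omega(d_j^2-d_{j+1}^2)|\nabla v|^2 .$$

**Lemma 4.2.** *In every run, $\eta_j^2\lesssim D_j(f+u_j)+D_j(y^d-y_j)+D_j'(p_j)+D_j'(\psi)$.*

*Proof.* By (3.2), it suffices to bound the marked indicators. On refined triangles, $d_j^2\le2(d_j^2-d_{j+1}^2)$. Together with Poincaré's inequality, this treats the marked triangles.

For a marked edge $E$, let $\varphi\in V_{j+1}$ be the nodal basis function at its midpoint. It is supported in the union $\omega_E$ of the two adjacent triangles, both of which are refined. Integration by parts gives

$$\tfrac12\zeta_{j,E}(g)=|a(S_jg,\varphi)|=|(g,\varphi)-a((S_{j+1}-S_j)g,\varphi)|\lesssim\|d_jg\|_{\omega_E}+|(S_{j+1}-S_j)g|_{1,\omega_E}.$$

Squaring and summing completes the proof. $\square$

We define the *scale* $s_j\le1$ of step $j$ as the maximum of $\|S_{j+1}-S_j\|_{L^2\to H_0^1}$ and of the numbers $|T|^{1/2}$, $T\in\mathcal T_j\setminus\mathcal T_{j+1}$. Then

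$$D_j(g)\le2s_j^2\|g\|^2,\qquad D_j'(v)\le s_j^2|v|_1^2,\qquad \|(S_{j+1}-S_j)g\|\le s_j|(S_{j+1}-S_j)g|_1 .\tag{4.6}$$

The last inequality holds because $v=(S_{j+1}-S_j)g$ satisfies $\|v\|^2=a((S_{j+1}-S_j)v,v)$.

**Theorem 4.3.** *There are constants $C_1,C_2\ge1$ and, for every run, numbers $b_{kj}\ge0$ with $\sum_{j\ge k}b_{kj}\le\eta_k^2$, such that for $j\ge k$*

$$\eta_j^2\le C_1\big(b_{kj}+s_j^2\alpha^{-1}\eta_k^2+s_j^2\|u_j-u_k\|^2\big),\tag{4.7}$$
$$\eta_j\le C_2\alpha^{-1}\eta_k .\tag{4.8}$$

*Proof.* Let $b_{kj}$ be a small fixed multiple of $D_j(f+u_k)+D_j(y^d-y_k)+D_j'(p_k)+D_j'(\psi)$. The sum over $j$ telescopes. It is bounded as claimed because $G_k\approx\zeta_k^2$ and $\|d_k\nabla p_k\|\approx\|p_k-M_kp_k\|$. Since $D_j,D_j'$ are nonnegative quadratic forms, (4.7) follows from Lemma 4.2, (4.6) and (4.3). Another application of (4.3) gives (4.8). $\square$

## 5. Convergence result

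We first show that few steps have a large scale. We then bound the sum of the squared changes of the control over the other steps. Write $L(n):=1+\log n$.

**Lemma 5.1.** *Let $A_1,\dots,A_n$ be linear maps from $L^2(\Omega)$ into a Hilbert space with $\sum_r\|A_rg\|^2\le B|Sg|_1^2$ for all $g$. Then $\sum_r\|A_r\|^2\le2B\,L(n)$.*

*Proof.* Let $g_i$ be the orthonormal Dirichlet eigenfunctions, so that $|Sg_i|_1^2=1/\lambda_i$. Splitting off the span of $g_1,\dots,g_n$ gives

$$\|A_r\|^2\le\sum_{i\le n}\|A_rg_i\|^2+B/\lambda_{n+1}.$$

Sum over $r$ and use (2.3). $\square$

**Lemma 5.2.** *For $0<s\le1$, the number of steps with $s_j>s$ is $\lesssim s^{-2}\log(e/s)$.*

*Proof.* Bisection halves areas, so at most $2s^{-2}$ triangles of area greater than $s^2$ ever occur. Each is refined only once. Furthermore, Galerkin orthogonality and Lemma 5.1 give

$$\sum_{r\in J}\|S_{r+1}-S_r\|_{L^2\to H_0^1}^2\le2L(n)\tag{5.1}$$

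for every set $J$ of $n$ indices. If all these norms exceed $s$, then $ns^2\le2L(n)$, and hence $n\lesssim s^{-2}\log(e/s)$. $\square$

The next lemma serves as our quasi-orthogonality. Its proof uses the dyadic decomposition of Rademacher and Menshov.

**Lemma 5.3.** *Let $J$ be a set of $n$ indices $r\ge\ell$ with $s_r\le s$. Then*

$$\alpha^2\sum_{r\in J}\|u_{r+1}-u_r\|^2\lesssim\big(1+\alpha^{-1}s^2L(n)^3\big)\eta_\ell^2 .\tag{5.2}$$

*Proof.* The operators $Q_r:=M_{r+1}-M_r$ are mutually orthogonal projections. For almost every $x$, the triangles that contain $x$ and are refined at a step in $J$ have areas summing to at most $2s^2$. Poincaré's inequality therefore gives

$$\sum_{r\in J}\|Q_rv\|^2\lesssim s^2|v|_1^2 .$$

Write $J=\{r_1<\dots<r_n\}$. For $v\in H_0^1(\Omega)$, the functions $v_1:=P_{r_1}v$ and $v_i:=(P_{r_i}-P_{r_{i-1}})v$ are $a$-orthogonal. For dyadic intervals $I\subset\{1,\dots,n\}$ put $v_I:=\sum_{i\in I}v_i$. Each $P_{r_i}v$ is a sum of $\lesssim L(n)$ of the $v_I$, and $\sum_I|v_I|_1^2\lesssim L(n)|v|_1^2$. Hence

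$$\sum_{r\in J}\|Q_rP_rv\|^2\lesssim L(n)\sum_I\sum_{r\in J}\|Q_rv_I\|^2\lesssim s^2L(n)^2|v|_1^2 .\tag{5.3}$$

Taking $v=Sg$ and applying Lemma 5.1, we obtain

$$\sum_{r\in J}\|Q_rS_r\|_{L^2\to L^2}^2\lesssim s^2L(n)^3 .\tag{5.4}$$

We now sum (4.2) with $(k,j)=(r,r+1)$ over $J$. By (4.5),

$$p_r=p_\ell+P_r(S-S_\ell)(y^d-y_\ell)-S_r(y_r-y_\ell).$$

Orthogonality gives $\sum_{r\in J}(\|Q_rp_\ell\|^2+\|Q_r\psi\|^2)\lesssim\eta_\ell^2$. By (5.3), the second part of $p_r$ contributes $\lesssim s^2L(n)^2\eta_\ell^2$. By (5.4) and (4.3), the third part contributes $\lesssim\alpha^{-1}s^2L(n)^3\eta_\ell^2$.

In the last two terms of (4.2), replace $y_r,u_r$ by $y_\ell,u_\ell$. The resulting sums are $\lesssim\eta_\ell^2$ by Galerkin orthogonality and (4.1). By (4.6), (5.1) and (4.3), the differences contribute at most

$$s^2\sum_{r\in J}\|S_{r+1}-S_r\|_{L^2\to H_0^1}^2\big(\|y_r-y_\ell\|^2+\alpha\|u_r-u_\ell\|^2\big)\lesssim\alpha^{-1}s^2L(n)\eta_\ell^2 .\qquad\square$$

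**Theorem 5.4.** *For $0<\alpha\le1$ and $0<\varepsilon\le1/2$,*

$$N(\alpha,\varepsilon)\lesssim|\log\varepsilon|+\Lambda^3\alpha^{-1}|\log\varepsilon|^{1/2}.$$

*Proof.* Fix a run. Let $\ell_0:=0$, and let $\ell_{i+1}$ be the first $j>\ell_i$ with $\eta_j\le\eta_{\ell_i}/2$. Put $n_0:=\lceil16C_1\rceil$. Among any $n_0$ indices $j>k$, one satisfies

$$C_1b_{kj}\le\eta_k^2/16 .\tag{5.5}$$

If in addition $s_j\le c\alpha$ with $c$ small, then (4.7) and (4.3) give $\eta_j\le\eta_k/2$. By Lemma 5.2, all $\ell_m$ are finite and

$$\ell_m\lesssim m+\Lambda\alpha^{-2}.\tag{5.6}$$

To improve this for smaller $m$, let $s^2\le c_0\alpha$ with $c_0:=1/(16C_1)$. Call an index $j$ *good* if $s_j\le s$. If $k+1,\dots,k+n_0$ are good, then (4.7) and (5.5) show that one of these indices $j$ satisfies

$$\eta_j\le\frac{\eta_k}2\qquad\text{or}\qquad\sum_{r=k}^{j-1}\|u_{r+1}-u_r\|^2\ge\frac{\eta_k^2}{8C_1n_0s^2}.\tag{5.7}$$

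Put $n_1:=n_0\lceil\log_2(2C_2/\alpha)\rceil+1\approx\Lambda$. Consider a block of $n_1$ consecutive good indices strictly between $\ell_i$ and $\ell_{i+1}$. Throughout the block, the estimator lies in $(\eta_{\ell_i}/2,\,C_2\alpha^{-1}\eta_{\ell_i}]$. If we apply (5.7) repeatedly from its first index, the first alternative cannot always occur. The sum of $\|u_{r+1}-u_r\|^2$ over the block is therefore $\gtrsim s^{-2}\eta_{\ell_i}^2$.

If there are $W\ge1$ disjoint blocks of this kind, Lemma 5.3 yields

$$W\lesssim s^2\alpha^{-2}\big(1+\alpha^{-1}s^2L(Wn_1)^3\big).$$

Since $s^2\le\alpha$ and $L(n)^3\lesssim n^{1/2}$, this implies $Wn_1\lesssim\Lambda^2\alpha^{-2}$, and so $L(Wn_1)\lesssim\Lambda$.

Cut each interval $(\ell_i,\ell_{i+1})$ into blocks of length $n_1$ and a remainder. Lemma 5.2 bounds the total number of blocks containing an index that is not good. Thus

$$\ell_m\lesssim\Lambda\big(m+ms^2\alpha^{-2}+ms^4\alpha^{-3}\Lambda^3+s^{-2}\log(e/s)\big).$$

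For $\Lambda\le m\le\Lambda\alpha^{-2}$, the choice $s^2=c_0\alpha(\Lambda m)^{-1/2}$ gives $\ell_m\lesssim\Lambda^{5/2}\alpha^{-1}m^{1/2}$. Together with (5.6),

$$\ell_m\lesssim m+\Lambda^{5/2}\alpha^{-1}m^{1/2}\qquad\text{for all }m\ge\Lambda .$$

By (4.4) and (4.8), $e_\ell\lesssim\alpha^{-2}2^{-m}(e_0+\operatorname{osc}_0)$ for $\ell\ge\ell_m$. A suitable $m\approx\Lambda+|\log\varepsilon|$ gives the assertion. $\square$

## 6. Limits of error reduction

The examples use $\Omega=h\hat\Omega$, where $\hat\Omega$ is a rectangle with integer sides. Each involves only finitely many steps, after which the run is continued arbitrarily. We take for $\psi$ a constant exceeding the unconstrained optimal control, which is bounded, and the unconstrained discrete controls on all meshes reachable in these steps. The constraint is then inactive.

From now on, meshes, operators and norms refer to $\hat\Omega$. Put $\beta:=\alpha/h^2$ and $\gamma:=h^4/\alpha$, and substitute

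$$f(hx)=\hat f(x),\quad y^d(hx)=\beta\hat g(x),\quad y_\ell(hx)=h^2\hat y_\ell(x),\quad p_\ell(hx)=\alpha q_\ell(x).$$

The system (2.1) becomes

$$\hat y_\ell=S_\ell(\hat f+M_\ell q_\ell),\qquad q_\ell=S_\ell(\hat g-\gamma\hat y_\ell).\tag{6.1}$$

The rescaled indicators $\hat\eta:=h^{-2}\eta$ and errors $\hat e_\ell:=h^{-1}e_\ell$ satisfy

$$\begin{aligned}\hat\eta_{\ell,T}^2&=\zeta_{\ell,T}^2(\hat f+M_\ell q_\ell)+\beta^2\zeta_{\ell,T}^2(\hat g-\gamma\hat y_\ell)+\beta^2h^2\|q_\ell-M_\ell q_\ell\|_T^2,\\ \hat\eta_{\ell,E}^2&=\zeta_{\ell,E}^2(\hat f+M_\ell q_\ell)+\beta^2\zeta_{\ell,E}^2(\hat g-\gamma\hat y_\ell),\\ \hat e_\ell^2&=\|q_\infty-M_\ell q_\ell\|^2+h^2|\hat y_\infty-\hat y_\ell|_1^2+\beta^2h^2|q_\infty-q_\ell|_1^2 .\end{aligned}\tag{6.2}$$

All meshes refine the grid $\mathcal G$ of unit squares, each cut by the diagonal in direction $(1,1)$. The refinement edges are the hypotenuses, so all triangles are right isosceles. Since $\hat\Omega$ is convex, $\|D^2Sg\|\le\|g\|$. With (4.1), this gives

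$$\zeta_\ell(g)\lesssim\|g\|\tag{6.3}$$

independently of the size of $\hat\Omega$.

**Lemma 6.1.** *If all marked triangles and edges meet a set $\omega$, then every refined triangle $T$ satisfies $\operatorname{dist}(T,\omega)\le4h_T$. In particular, all of $T$ lies within distance $8$ of $\omega$.*

*Proof.* The hypotenuse of $T$ ends a chain of touching selected edges whose lengths increase by the factor $\sqrt2$. The first edge $E$ is marked or belongs to a marked triangle, so $\operatorname{dist}(E,\omega)\le h_E$. Sum the geometric series and use $h_T\le\sqrt2$. $\square$

**Lemma 6.2.** *There is an absolute constant $\mu_0\in(0,1]$ with the following property. If $\hat\Omega$ has height one, $\xi\in\mathbb R$ and $w(x):=e^{-\mu_0|x_1-\xi|}$, then*

$$\|wS_\ell g\|+\|wM_\ell g\|\lesssim\|wg\|\qquad(\ell\le\infty).$$

*Proof.* On each triangle, $w\approx w_T:=\max_Tw$, which gives the bound for $M_\ell$. Let $v:=S_\ell g$, and let $\chi$ be the nodal interpolant of $w^2v$. The nodal values of $\chi-w_T^2v$ on $T$ are bounded by a multiple of $\mu_0w_T^2h_T\max_T|v|\approx\mu_0w_T^2\|v\|_T$. The same bound therefore holds for its $H^1(T)$ norm. Testing with $\chi$ gives

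$$\|w\nabla v\|^2\lesssim\|wg\|\,\|wv\|+\mu_0\|w\nabla v\|\,\|wv\| .$$

Poincaré's inequality in $x_2$ gives $\|wv\|\le\|w\nabla v\|$, so the last term can be absorbed for small $\mu_0$. The case $\ell=\infty$ follows by uniform refinement. $\square$

We next describe the building block. Let $K$ be a square of $\mathcal G$ with centre $x_K$, and let $B_K$ be the disc of radius $1/4$ about $x_K$. Let $\Phi_K\in C_0^\infty(\operatorname{int}K)$ be a translate of one fixed function, with $\nabla\Phi_K=(1,0)$ on $B_K$.

Given $\delta>0$, we *prepare* $K$ in two stages, using the refinement rule without interior nodes. First we mark all triangles in $K$ ten times, which produces legs of length $t:=1/32$. Then we repeatedly mark the triangles in $K$ that have diameter greater than $\delta$ and are not contained in $B_K$, until none is left.

Since $5\sqrt2\,t<1/4$, Lemma 6.1 shows that the second stage leaves the triangles at $x_K$ unchanged. We call the edge from $x_K$ to $x_K+(t,t)$ the *trigger* of $K$. It is the hypotenuse of both adjacent triangles, so its bisection forces no other.

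Let $\mathcal T_{-1}$ arise by preparing a family of squares at mutual distance at least $19$. By Lemma 6.1, the preparations do not interfere. Given amplitudes $a_K$, put

$$\Phi:=\sum_Ka_K\Phi_K,\qquad\hat f:=-M_{-1}\Phi,\qquad\hat g:=-M_{-1}\Delta\Phi .\tag{6.4}$$

These data have no oscillation. For a refinement $\mathcal T_\ell$ of $\mathcal T_{-1}$, and for $\ell=\infty$, write

$$F_\ell:=(M_\ell-M_{-1})\Phi,\qquad r_\ell:=q_\ell-\Phi .$$

A prepared square is *dormant* if its mesh is still that of $\mathcal T_{-1}$, and *fresh* if the only change is the bisection of its trigger. The parameter $\delta$ is always chosen last. The symbol $o_\delta(1)$ denotes a quantity that tends to zero with $\delta$, uniformly over the refinements, when all other parameters are fixed.

**Lemma 6.3.** *We have $\zeta_\ell(\hat g)=o_\delta(1)$ and, for $-1\le\ell\le\infty$,*

$$\hat y_\ell=S_\ell(F_\ell+M_\ell r_\ell),\qquad|r_\ell+\gamma S_\ell\hat y_\ell|_1=o_\delta(1),\tag{6.5}$$
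$$\|M_\ell r_\ell\|^2+\gamma\|S_\ell M_\ell r_\ell\|^2\le\gamma\|S_\ell F_\ell\|^2+o_\delta(1).\tag{6.6}$$

*Moreover, there is an absolute constant $c_*>0$ with the following properties.*

*(i) If $K$ is fresh and $\|r_\ell\|_K\le c_*|a_K|$, then both $\sum_{T\ni x_K}\hat\eta_{\ell,T}^2$ and $\sum_{E\ni x_K}\hat\eta_{\ell,E}^2$ are $\gtrsim a_K^2$.*

*(ii) If $K$ is dormant and $\|r_\infty\|_K\le c_*|a_K|$, then $\|q_\infty-M_\ell q_\ell\|_K\gtrsim|a_K|$.*

*Proof.* The function $\Phi$ is affine on every triangle of diameter greater than $\delta$. Hence $\|d_\ell\hat g\|$, $|S\hat g-\Phi|_1$ and $|\Phi-P_\ell\Phi|_1$ are all $\lesssim\delta\|D^2\Phi\|$. With (4.1) and (6.1), this proves the first assertion and (6.5). For (6.6), take the inner product of $r_\ell+\gamma S_\ell\hat y_\ell$ with $M_\ell r_\ell$ and use Young's inequality.

In (i), let $\varphi\in V_\ell$ be the nodal basis function at $x_K$. We have $F_\ell=-a_Kt/6$ on the two new triangles at $x_K$, and $F_\ell=0$ on the other triangles at $x_K$. Thus $(F_\ell,\varphi)=-a_Kt^3/36$. For small $c_*$,

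$$|a(\hat y_\ell,\varphi)|=|(\hat f+M_\ell q_\ell,\varphi)|\gtrsim|a_K| .$$

Integration by parts in the first expression gives the edge bound. The Cauchy–Schwarz inequality in the second gives the element bound.

In (ii), the norm is at least $\|(I-M_{-1})\Phi\|_K-\|r_\infty\|_K$. The triangles at $x_K$ contribute $\gtrsim|a_K|$ to the first term. $\square$

**Theorem 6.4.** *There are constants $c,C>0$ with the following property. For every $\alpha$ and every integer $n$ with $\alpha^{-1}\le n\le c\alpha^{-2}$, there are a rectangle of area at most one, an initial mesh of size $(60n)^{-1/2}$, data with $\operatorname{osc}_0=0$, and a run such that*

$$e_\ell\ge c\,\exp(-C\alpha^2n\ell)\,e_0>0,\qquad0\le\ell\le n .\tag{6.7}$$

*Proof.* Let $h^2:=1/(120n)$, and let $\hat\Omega$ consist of the cells $\Omega_j:=[40j,40j+40]\times[0,1]$, $0\le j\le2n$. Then $|\Omega|\le1$. We prepare the squares $K_j:=[40j+20,40j+21]\times[0,1]$ and give them the amplitudes

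$$a_j:=e^{-\mu j},\qquad\mu:=\kappa\alpha^2n .$$

The constant $\kappa$ will be chosen large, and afterwards $c$ small. The hypotheses give $\gamma\le\alpha\le c$. We may also assume $\mu\le\mu_0$ and $\beta^2h^2=120\alpha^2n\le1$.

Centre the weight of Lemma 6.2 at $K_j$. Then $\|w\Phi\|\lesssim a_j$, and (6.5) gives $\|wr_\ell\|\lesssim\gamma(a_j+\|wr_\ell\|)+o_\delta(1)$. For small $c$ and $\delta$, it follows that

$$\|r_\ell\|_{\Omega_j}\le c_*a_j\tag{6.8}$$

for every $j$, on every refinement and for $\ell=\infty$.

Let $\mathcal T_0$ arise by bisecting the trigger of $K_0$. In step $\ell<n$ we shall mark the trigger of $K_{\ell+1}$ and otherwise only triangles and edges contained in $Z_\ell:=\Omega_0\cup\dots\cup\Omega_\ell$. By Lemma 6.1 and induction, $K_\ell$ is fresh in $\mathcal T_\ell$, and the mesh to the right of $Z_\ell$ is that of $\mathcal T_{-1}$. We must show that (3.2) can be met in this way.

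By (6.8) and Lemma 6.3(i), both full sums in (3.2) are $\gtrsim a_\ell^2$ after rescaling. The right side of $Z_\ell$ is a single edge with both ends on the boundary. All functions in $V_\ell$ vanish there, so (6.1) decouples. To the right of this edge, the solution agrees with that on $\mathcal T_{-1}$.

Since $F_{-1}=0$, (6.5) and (6.6) show that $r_{-1}$ and $\hat y_{-1}$ are $o_\delta(1)$ in $H_0^1$. By (6.2) and (6.3), the edges not contained in $Z_\ell$ contribute $o_\delta(1)$. The triangles not contained in $Z_\ell$ contribute at most

$$C\beta^2h^2\sum_{j>\ell}a_j^2+o_\delta(1)\lesssim\frac{\alpha^2n}{\mu}\,a_\ell^2+o_\delta(1)=\frac{a_\ell^2}{\kappa}+o_\delta(1).$$

For large $\kappa$ and small $\delta$, these are arbitrarily small fractions of the full sums. Hence (3.2) can be met within $Z_\ell$.

The squares $K_{\ell+1},\dots,K_{\ell+n}$ are dormant in $\mathcal T_\ell$. Lemma 6.3(ii) gives

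$$\hat e_\ell^2\gtrsim\sum_{j=\ell+1}^{\ell+n}a_j^2\gtrsim e^{-2\mu\ell}\sum_{j=0}^{2n}a_j^2 .$$

Finally, (6.2), (6.5), (6.8) and Poincaré's inequality in $x_2$ give $\hat e_0^2\lesssim\sum_ja_j^2$. $\square$

This run need not mark much. For any fixed $\Theta'\in(\max(\Theta_1,\Theta_2),1)$, one may take the greedy sets for $\Theta'$, delete their members not contained in $Z_\ell$, and add one edge. The constants then also depend on $\Theta'$.

In terms of the initial mesh size $h_0$, the exponent in (6.7) is a multiple of $\ell\alpha^2/h_0^2$. Consequently, no condition $h_0\le\alpha^\tau$ with $\tau<1$ guarantees linear convergence uniformly in $\alpha$.

**Corollary 6.5.** *There is $\varepsilon_0>0$ such that (1.3) holds for all $0<\alpha\le1$ and $0<\varepsilon\le\varepsilon_0$.*

*Proof.* Only the lower bound remains. Put $m:=|\log\varepsilon|$. First consider the original problem (1.1) on the unit square, with $\mathcal T_0=\mathcal G$, $f=\psi=0$ and $y^d=1$. The stiffness matrices have nonpositive off-diagonal entries, so $S_\ell1\ge0$. Hence $u_\ell=y_\ell=0$ and $p_\ell=S_\ell1$ for every $\alpha$. By (4.1), $e_\ell\gtrsim\|d_\ell\|\gtrsim8^{-\ell/2}$, and so $N(\alpha,\varepsilon)\gtrsim m$.

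Next put $n:=\lfloor\alpha^{-1}(m/(2C))^{1/2}\rfloor$, with $c,C$ from Theorem 6.4. For small $\varepsilon_0$, we have $n\ge\alpha^{-1}$. If $n\le c\alpha^{-2}$, then (6.7) gives $e_n\ge c\varepsilon^{1/2}e_0>\varepsilon e_0$, so that $N(\alpha,\varepsilon)>n$. Otherwise $\alpha^{-1}m^{1/2}\lesssim m$, and the first example suffices. $\square$

On the unit square the discrete problem does not decouple. We use vanishing moments instead.

**Theorem 6.6.** *Let $\Omega=(0,1)^2$ and $0<\vartheta<1$. For every sufficiently small $\alpha$, there are an initial mesh of right isosceles triangles, data with $\operatorname{osc}_0=0$, and a run such that*

$$e_\ell\ge\vartheta e_0>0\qquad\text{for all }\ell\le\alpha^{-\vartheta}.$$

*Proof.* Choose an integer $k$ with $k/(k+1)>\vartheta$. Constants in this proof may depend on $k$. Put

$$R:=\lfloor\alpha^{-1/(2k+2)}\rfloor,\qquad n:=R^k,\qquad h:=R^{-k-1}.$$

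Then $\beta\le1$, $\gamma\approx h^2$ and $hn=1/R$. Also $\alpha^{-\vartheta}/n^2\to0$ as $\alpha\to0$.

Divide $\hat\Omega=(0,1/h)^2$ into $n^2$ square cells $\Omega_0,\Omega_1,\dots$ of side $R$, with centres $z_j$. Starting with a unit square containing $z_j$, prepare in each cell the $2k+2$ translates of that square by $(20i,0)$, $0\le i\le2k+1$. Give them the amplitudes $(-1)^i\binom{2k+1}{i}$.

Let $\mathcal T_0$ arise by bisecting the triggers in $\Omega_0$. In step $\ell\le\alpha^{-\vartheta}$, mark the triggers in $\Omega_{\ell+1}$. Also mark all triangles and edges at distance at least $10$ from the prepared squares in the cells $\Omega_j$, $j>\ell$. For large $R$, Lemma 6.1 shows that $\mathcal T_\ell$ has the following properties:

- The prepared squares in $\Omega_\ell$ are fresh, and those in later cells are dormant.
- For $j\le\ell$, the triangles in $\Omega_j$ have area at most $2^{j-\ell}$.
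- The prepared squares within one cell carry translates of the same mesh.

*The solutions.* By the last property, $F_\ell|_{\Omega_j}$ is a finite difference of order $2k+1$, and hence is orthogonal to polynomials of degree at most $2k$. This also holds for $\ell=\infty$. Its $L^2$ norm is bounded, and its support lies in a disc of fixed radius about $z_j$. By Taylor expansion of the kernel, its Newtonian potential $v_j$ satisfies

$$|D^iv_j(x)|\lesssim|x-z_j|^{-2k-1-i},\qquad i=0,1,2,$$

outside a larger fixed disc. With interior regularity, $\|v_j\|_{H^2(\mathbb R^2)}\lesssim1$.

Cut off $v_j$ smoothly between the radii $R/8$ and $R/4$, and let $v$ be the sum of the resulting functions. Then

$$-\Delta v=F_\ell+\rho,\qquad\|\rho\|\lesssim nR^{-2k-2}=h/R,\qquad\|v\|_{H^2}\lesssim n .$$

On $\hat\Omega$, Friedrichs' inequality gives $\|S_\ell g\|\le h^{-1}|S_\ell g|_1\le h^{-2}\|g\|$. The Aubin–Nitsche argument gives $\|v-P_\ell v\|\lesssim\|D^2v\|$. Hence $\|S_\ell F_\ell\|=\|P_\ell v-S_\ell\rho\|\lesssim n$.

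For small $\delta$, (6.6) now yields $\|M_\ell r_\ell\|\lesssim1/R$ and $\|\hat y_\ell\|\lesssim n$. Using (6.5), the elementwise Poincaré inequality and $|\hat y_\ell|_1^2=(F_\ell+M_\ell r_\ell,\hat y_\ell)$, we obtain

$$\|r_\ell\|+|r_\ell|_1\lesssim1/R,\qquad\|\hat y_\ell\|+|\hat y_\ell|_1\lesssim n .\tag{6.9}$$

*The bulk criteria.* By Lemma 6.3(i), both full sums in (3.2) are $\gtrsim1$ after rescaling. By (6.3) and (6.9), all indicator terms in (6.2) that contain $\beta$ contribute $O(R^{-2})$ in total. So do the state residuals on the unmarked triangles, where $F_\ell=0$. Since

$$\hat y_\ell=P_\ell v+S_\ell(M_\ell r_\ell-\rho),$$

it remains to bound the jumps of $\tilde v:=P_\ell v$ on the unmarked edges. The triangles adjacent to these edges lie in discs $B(z_j,\varrho_0)$, $j>\ell$, of a fixed radius $\varrho_0\ge2$.

We have $v=0$ on the cells $\Omega_j$, $j>\ell$. Thus $\tilde v$ is discrete harmonic there, and interpolation gives

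$$\sum_{j>\ell}|\tilde v|_{1,\Omega_j}^2\le|v-P_\ell v|_1^2\lesssim\sum_{j\le\ell}2^{j-\ell}\lesssim1 .\tag{6.10}$$

We apply the standard hole-filling argument. For $j>\ell$ and $\varrho_0\le\varrho\le R/8$, let $\bar v$ be the mean of $\tilde v$ on $A:=B(z_j,4\varrho)\setminus B(z_j,\varrho)$. Let $\chi$ be the radial cut-off that decreases linearly from one to zero between the radii $2\varrho$ and $3\varrho$. Test with the nodal interpolant of $\chi(\tilde v-\bar v)$. Poincaré's inequality on $A$ gives

$$|\tilde v|_{1,B(z_j,\varrho)}^2\lesssim|\tilde v|_{1,A}\big(|\tilde v|_{1,A}+\varrho^{-1}\|\tilde v-\bar v\|_A\big)\lesssim|\tilde v|_{1,A}^2 .$$

The annuli with $\varrho=4^i\varrho_0$ are disjoint. Summing over them and using (6.10), we find

$$\sum_{j>\ell}|\tilde v|_{1,B(z_j,\varrho_0)}^2\lesssim1/\log R .$$

By an inverse estimate, the unmarked edges contribute $O(1/\log R)$. Thus (3.2) holds for large $R$.

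*The error.* By (6.2) and (6.9), $\hat e_\ell=\|(I-M_\ell)\Phi\|+O(1/R)$. The number $b:=\|(I-M_{-1})\Phi\|_{\Omega_j}\gtrsim1$ is independent of $j$, and

$$(n^2-\ell-1)\,b^2\le\|(I-M_\ell)\Phi\|^2\le n^2b^2 .$$

Hence $e_\ell/e_0\to1$ as $\alpha\to0$, uniformly for $\ell\le\alpha^{-\vartheta}$. $\square$

## 7. An example with greedy marking

A polynomial delay also occurs with greedy marking and constant data. In the following example a refinement front moves along a strip by at most one square per step.

**Theorem 7.1.** *There is $c>0$ with the following property. For every sufficiently small $\alpha$, there are a rectangle of area at most one, a quasi-uniform initial mesh and a constant $\psi$ such that, for $f=0$ and $y^d=1$, every greedy run satisfies*

$$e_\ell\ge c\,e_0>0\qquad\text{for all }\ell\le c\,\alpha^{-1/2}.$$

*Proof.* We use the scaling of Section 6. The unconstrained problem is homogeneous in the data, so we may take $\hat f=0$ and $\hat g=1$. With small constants $\gamma$ and $c_1$, put

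$$h:=(\gamma\alpha)^{1/4},\qquad\beta=(\alpha/\gamma)^{1/2},\qquad n:=\lfloor c_1/\beta\rfloor,\qquad\hat\Omega:=(0,n)\times(0,1).$$

Then $|\Omega|\le c_1\gamma\le1$. For small $\alpha$, we have $\beta\le1$ and $n\ge4$. Let $\mathcal T_0$ be $\mathcal G$ with the diagonal of the first square bisected.

By (6.1), $q_\ell=S_\ell1-\gamma S_\ell^2M_\ell q_\ell$. For small $\gamma$, Lemma 6.2 and Poincaré's inequality give

$$\|q_\ell-S_\ell1\|_K\lesssim\gamma,\qquad|q_\ell|_1+|\hat y_\ell|_1\lesssim n^{1/2}\tag{7.1}$$

for every square $K$ of $\mathcal G$ and every $\ell\le\infty$.

Let $t_\ell$ be the least integer such that no triangle of $\mathcal G$ in $\{x_1\ge t_\ell\}$ has been refined. Thus $t_0=1$. We claim that $t_{\ell+1}\le t_\ell+1$ whenever $t_\ell<n$.

All vertices in $\{x_1\ge t_\ell\}$ lie on the boundary, so $q_\ell=\hat y_\ell=0$ there. The triangles there have $\hat\eta_{\ell,T}=\beta$. The edges not contained in $\{x_1\le t_\ell\}$ have indicator zero and are not marked.

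The square immediately to the left of $x_1=t_\ell$ has been refined, but its right side has not. Its centre $z$ and its right side therefore span a triangle $T_*\in\mathcal T_\ell$. The nodal basis function $\varphi$ at $z$ satisfies $a(\varphi,\varphi)=4$ and $(1,\varphi)\ge1/12$. The off-diagonal stiffness entries are nonpositive and $S_\ell1\ge0$, so $(S_\ell1)(z)\ge1/48$. By (7.1), $\hat\eta_{\ell,T_*}\gtrsim1$ for small $\gamma$. On the other hand,

$$\sum_{T:\ \hat\eta_{\ell,T}\le\beta}\hat\eta_{\ell,T}^2\le\beta\sum_T\hat\eta_{\ell,T}\lesssim\beta\sum_T|T|^{1/2}\big(\|q_\ell\|_T+|q_\ell|_{1,T}+\|1-\gamma\hat y_\ell\|_T\big)\lesssim\beta n\le c_1 .$$

For small $c_1$, the triangles with indicator greater than $\beta$ thus satisfy the bulk criterion, and the greedy algorithm marks no others.

All marked triangles and edges therefore lie in $\{x_1\le t_\ell\}$. Bisecting the edge on $x_1=t_\ell$ forces only the diagonal of the next square, which is the refinement edge of both its triangles. This proves the claim.

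For $\ell\le n/2-1$, it follows that $M_\ell q_\ell$ vanishes on at least $n/2$ unit squares. On each of them $\|q_\infty\|_K\gtrsim1$, by (7.1) and comparison of $S1$ with the Dirichlet solution on $K$. Hence $\hat e_\ell\gtrsim n^{1/2}$, whereas (6.2) and (7.1) give $\hat e_0\lesssim n^{1/2}$. $\square$

For greedy runs and fixed small $\varepsilon$, Theorems 5.4 and 7.1 place the worst-case number of steps between multiples of $\alpha^{-1/2}$ and $\Lambda^3\alpha^{-1}$. We have not determined the exact exponent in this smaller class, nor whether the factor $\Lambda^3$ in (1.3) can be removed.

## References

[1] R. Becker and S. Mao, *Quasi-optimality of an adaptive finite element method for an optimal control problem*. Comput. Methods Appl. Math. **11** (2011), 107–128.

[2] A. Bespalov, A. Haberl, and D. Praetorius, *Adaptive FEM with coarse initial mesh guarantees optimal convergence rates for compactly perturbed elliptic problems*. Comput. Methods Appl. Mech. Engrg. **317** (2017), 318–340.

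[3] L. Diening and C. Kreuzer, *On the threshold condition for Dörfler marking*. arXiv:2003.10940 (2020).

[4] L. Diening, C. Kreuzer, and R. Stevenson, *Instance optimality of the adaptive maximum strategy*. Found. Comput. Math. **16** (2016), 33–68.

[5] M. Feischl, *Inf-sup stability implies quasi-orthogonality*. Math. Comp. **91** (2022), 2059–2094.

[6] A. Gaevskaya, R.H.W. Hoppe, Y. Iliash, and M. Kieweg, *Convergence analysis of an adaptive finite element method for distributed control problems with control constraints*. In: Control of Coupled Partial Differential Equations, Birkhäuser, Basel, 2007, 47–68.

[7] T. Gantumur, *Projection geometry and relaxed quasi-orthogonality for inf-sup stable Galerkin methods*. arXiv:2609.16265 (2026).

[8] F. Gaspoz, C. Kreuzer, A. Veeser, and W. Wollner, *Quasi-best approximation in optimization with PDE constraints*. Inverse Problems **36** (2020), 014004.

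[9] F. Gaspoz, C. Kreuzer, A. Veeser, and W. Wollner, *A posteriori error analysis for optimization with PDE constraints*. arXiv:2503.13170 (2025).

[10] W. Gong and N. Yan, *Adaptive finite element method for elliptic optimal control problems: convergence and optimality*. Numer. Math. **135** (2017), 1121–1170.

[11] K. Kohls, C. Kreuzer, A. Rösch, and K.G. Siebert, *Convergence of adaptive finite elements for optimal control problems with control constraints*. North-West. Eur. J. Math. **4** (2018), 157–184.

[12] K. Kohls, A. Rösch, and K.G. Siebert, *A posteriori error analysis of optimal control problems with control constraints*. SIAM J. Control Optim. **52** (2014), 1832–1861.

[13] P. Li and S.-T. Yau, *On the Schrödinger equation and the eigenvalue problem*. Comm. Math. Phys. **88** (1983), 309–318.

[14] P. Morin, R.H. Nochetto, and K.G. Siebert, *Data oscillation and convergence of adaptive FEM*. SIAM J. Numer. Anal. **38** (2000), 466–488.

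[15] R. Verfürth, *A Review of A Posteriori Error Estimation and Adaptive Mesh-Refinement Techniques*. Wiley-Teubner, 1996.
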